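# A Runge Theorem for the Closed-Form Cosine Series Estimator under Gaussian-Type Measurement Error with Validation Data

Claude

*Autonomous unpublished manuscript*

## Abstract

This article determines which regression functions are recovered by the closed-form (unconstrained) cosine series estimator in a measurement error model with validation data. The covariate and its surrogate are scalars with joint density $\alpha(x)\beta(w)e^{cxw}$ on the unit square, where $c\ne0$ and $\alpha,\beta$ are bounded away from zero and infinity. A trimmed, correlated bivariate normal law is an example. Let $g_q$ be the large-sample limit of the estimator with $q$ terms. For every square-integrable regression function $g$ we prove that
$$\limsup_{q\to\infty}\|g_q-g\|^{1/q}=\kappa/R(g).$$
Here $R(g)\ge1$ measures the analytic continuation of $g$ into an explicit family of plane regions, and $\kappa=1.5088\ldots$ is the reciprocal of the Laplace limit of celestial mechanics. Neither depends on $\alpha$, $\beta$ or $c$. In particular, the bias is $\kappa^{q+o(q)}$ for every nonconstant polynomial. Under Lipschitz conditions we also show that exactly one increasing transformation of the covariate makes the method stable.

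## Keywords

Ill-Posed Inverse Problem, Laplace Limit, Measurement Errors, Runge Phenomenon, Validation Data

## 1. Introduction

Consider the regression model
$$Y=g(X)+\varepsilon,\tag{1}$$
in which $X\in[0,1]$ is observed only through a surrogate $W\in[0,1]$. The data are a primary sample $\{(Y_i,W_i)\}_{i=1}^N$ and an independent validation sample $\{(X_j,W_j)\}_{j=N+1}^{N+n}$. When $E(\varepsilon\mid X,W)=0$, the function $g$ solves
$$Tg=m,\qquad (T\varphi)(w)=\int_0^1\varphi(x)f_{XW}(x,w)\,dx,\tag{2}$$
where $m(w)=E(Y\mid W=w)f_W(w)$.

Following [2], Yin and Liu [1] estimate $g$ without specifying the error law. They truncate (2) to $q$ basis functions and obtain a closed formula, which they implement with cosines. Their analysis constrains the solution to a Sobolev ball and takes the basis to diagonalize $T$. Their simulations use the closed formula in a normal design, which cosines do not diagonalize. They also treat monotone transformations of $X$ and $W$ as harmless. We ask which functions the closed formula recovers in such a design, and whether the scale of $X$ matters.

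Equation (2) also arises in instrumental variable regression [3]. The rate theory for series estimators there [4]-[7] rests on stability conditions that tie the basis to the operator, and it is silent when they fail. Seidman [8] constructs an operator for which least-squares projection diverges with exact data, and [9] relates convergence to an angle between subspaces. The closest quantitative result known to us is [10], which shows that recovering a polynomial from a matching number of Fourier coefficients is exponentially ill-conditioned. That bound does not identify the exponent, and its authors point out that it does not prove divergence for an individual function.

In this article we treat densities of the form $\alpha(x)\beta(w)e^{cxw}$ and find the exact upper exponential rate of the bias for every individual $g$. The result is an analogue of the theorem of Runge and Walsh on polynomial interpolation [11]. The link is that the large-sample estimator is an average of interpolants whose nodes form a biorthogonal ensemble in the sense of [12]. The energy problem for such nodes appears in [13]. We solve it by gluing two potentials with one conformal map, a device used for another ensemble in [14]. The concentration argument follows [15].

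Section 2 defines the estimator and the regions. Section 3 states the results, Section 4 evaluates them in two examples, and Section 5 discusses their limits. The proofs are in the **Appendix**.

## 2. Methodology

Let $\|\cdot\|$ be the norm of $L_2[0,1]$. Put $\phi_1=1$ and $\phi_k(x)=\sqrt2\cos((k-1)\pi x)$ for $k\ge2$. The span $\mathcal H_q$ of $\phi_1,\dots,\phi_q$ consists of the polynomials of degree less than $q$ in $y=\cos\pi x$. Let $\Pi_q$ be the orthogonal projection onto $\mathcal H_q$, and let $\Pi_\infty$ be the identity. With $\phi=(\phi_1,\dots,\phi_q)^{\mathrm T}$, the closed-form estimator of [1, Equation (6)] is
$$\hat g=\phi^{\mathrm T}A_n^{-1}b_N,\qquad A_n=\frac1n\sum_{j=N+1}^{N+n}\phi(W_j)\phi(X_j)^{\mathrm T},\qquad b_N=\frac1N\sum_{i=1}^NY_i\phi(W_i).\tag{3}$$

Write $A=EA_n$ and $b=Eb_N$. Under condition A1 below, $A$ is invertible. For fixed $q$, the estimator then converges to $g_q=\phi^{\mathrm T}A^{-1}b$. The map $Q_q:g\mapsto g_q$ is the projection onto $\mathcal H_q$ along $(T^*\mathcal H_q)^\perp$. To allow $K$ functions of $W$, with $q\le K\le\infty$, we also set
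$$g_{q,K}=\arg\min_{\varphi\in\mathcal H_q}\|\Pi_KT(\varphi-g)\|,\qquad\text{so that } g_{q,q}=g_q .$$

Next we describe the regions. On the upper half-plane let
$$Z(\zeta)=\sqrt{\zeta^2-1}+\arcsin(1/\zeta),\qquad Z'(\zeta)=\sqrt{\zeta^2-1}\,/\zeta ,$$
with the principal arcsine and $\sqrt{\zeta^2-1}\sim\zeta$ at infinity. This is the Schwarz–Christoffel map onto $\{\operatorname{Im}z>0\}\cup\{|\operatorname{Re}z|<\pi/2\}$, and $Z(\pm1)=\pm\pi/2$. Define $u$ on $\mathbb C$ by
$$u(\sin z)=u(\overline{\sin z})=-\log|Z^{-1}(z)|,\qquad |\operatorname{Re}z|\le\pi/2,\quad \operatorname{Im}z\le0 .$$
Then $u(\pm1)=0$ and $u(0)=\log\kappa$, where $\kappa$ is determined by $Z(i/\kappa)=0$. Explicitly,
$$\operatorname{arcsinh}\kappa=\sqrt{1+\kappa^{-2}},\qquad \kappa=1.5088\ldots,\qquad 1/\kappa=0.66274\ldots$$

For $R>1$ put $D_R=\{y\in\mathbb C:u(y)<\log R\}$. When $R\le\kappa$, this set consists of two lobes around $\pm1$. The lobes of $D_\kappa$ touch at $0$ and cover the rest of $[-1,1]$.

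Let $R(g)\in[1,\infty]$ be the supremum of the $R>1$ for which some $G$ holomorphic on $D_R$ satisfies $g(x)=G(\cos\pi x)$ for almost every $x$ with $\cos\pi x\in D_R$. If there is no such $R$, let $R(g)=1$.

**Remark 1.** *The number $1/\kappa$ is the Laplace limit, the critical eccentricity for Lagrange's series solution of Kepler's equation. The connection is that $(d/dt)^q\sin^qt/q!$, the derivative of the $q$th coefficient of that series, is a cosine polynomial orthogonal on $[0,\pi]$ to all polynomials of degree less than $q$. The proofs do not use this fact.*

## 3. Theoretical Properties

We use the following conditions.

**A1.** $f_{XW}(x,w)=\alpha(x)\beta(w)e^{cxw}$ on $[0,1]^2$, where $c\ne0$ and $\alpha,\beta$ are measurable and bounded away from $0$ and $\infty$.

**A2.** Both samples are i.i.d. from model (1), $g\in L_2[0,1]$, $E(\varepsilon\mid X,W)=0$, $E\varepsilon^2<\infty$, and $n/N$ has a positive finite limit.

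**A3.** $g$ is real analytic on $[0,1]$, and one of its derivatives of odd order is nonzero at $0$ or at $1$.

Condition A1 covers classical and Berkson normal errors after restriction to a rectangle and rescaling, provided the density of the error-free input ($X$ or $W$, respectively) is bounded above and below there. Every nonconstant polynomial satisfies A3, since it would otherwise be periodic.

**Theorem 1.** *Under* A1, *every $g\in L_2[0,1]$ satisfies*
$$\limsup_{q\to\infty}\|g_q-g\|^{1/q}=\frac{\kappa}{R(g)} .\tag{4}$$
*For every choice of $K=K(q)\in[q,\infty]$, we also have $\limsup_q\|g_{q,K}-g\|^{1/q}\ge\kappa/R(g)$.*

The right side of (4) does not involve the error law. Neither a smaller (fixed) error variance nor more functions of $W$ can lower the exponent.

**Corollary 1.** *Under* A1, *$g_q$ converges geometrically to $g$ if $R(g)>\kappa$, and is unbounded if $R(g)<\kappa$. The second case occurs whenever there is a point of $(0,1)$, other than $1/2$, near which $g$ has no analytic version.*

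For the usual test functions, the divergence takes place along the whole sequence.

**Theorem 2.** *Under* A1, *$\lim_q\|Q_q\|^{1/q}=\kappa$. If* A3 *also holds, then*
$$\lim_{q\to\infty}\|g_q-g\|^{1/q}=\kappa,$$
*and $\liminf_q\|g_{q,K}-g\|^{1/q}\ge\kappa$ for every choice of $K(q)\in[q,\infty]$.*

Next, let $\tau$ and $\tilde\tau$ be increasing homeomorphisms of $[0,1]$. Apply (3) to $(\tau(X),\tilde\tau(W))$ and express the result as a function of the original $x$. Denote the large-sample operator on $L_2[0,1]$ by $Q_q^\tau$. Put $\tau_0(x)=\pi^{-1}\arccos(1-2x)$. With $\tau=\tau_0$, the fitted function is an ordinary polynomial in $x$.

**Theorem 3.** *Assume* A1 *and let $\tilde\tau$ be arbitrary.*

(i) *If $\log\alpha$ is $L$-Lipschitz, then $\|Q_q^{\tau_0}\|\le\exp\{(L+|c|)^2/4\}$ for all $q$.*

(ii) *If $\tau\ne\tau_0$ and $\cos\pi\tau$ is Lipschitz, then $\liminf_q\|Q_q^\tau\|^{1/q}>1$.*

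Finally we return to the sample estimator. Let $q_N=\log N/(2\log\log N)$, and let $q=q(N)$ be nonrandom.

**Theorem 4.** *Assume* A1 *and* A2.

(i) *If $q\to\infty$ and $\limsup q/q_N<1$, then $\|\hat g-g_q\|=O_P(N^{-\delta})$ for some $\delta>0$. Under* A3 *it follows that $\|\hat g-g\|^{1/q}\to\kappa$ in probability.*

(ii) *Suppose that* A3 *holds and that $\varepsilon\sim N(0,\sigma^2)$, $\sigma>0$, is independent of $(X,W)$. Then no sequence $q\le n$ makes $\hat g$ consistent in $L_2$.*

(iii) *Suppose that $\log\alpha$ is Lipschitz and that $g$ lies in the Sobolev space $\mathcal W_2^s$ for an integer $s\ge1$. With $q=\lfloor q_N/2\rfloor$, the estimator computed from $(\tau_0(X),W)$ has $L_2$ error $O_P(q_N^{-s})$.*

**Remark 2.** *The rate in* (iii) *is optimal over a Sobolev ball if binary responses $Y=\pm1$ are allowed. Take $q=\lceil2q_N\rceil$ and $h\in\mathcal H_{q+1}$ with $\|h\|=\epsilon q^{-s}$ and $\int x^j\alpha h=0$ for $j<q$. For small $\epsilon$, $h$ lies in the ball and $|h|\le1$. The $\chi^2$ distance between the laws of $(Y,W)$ under $g=h$ and $g=0$ is $\int(Th)^2/f_W\le(C^q/q!)^2=o(1/N)$. The two functions therefore cannot be distinguished.*

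## 4. Numerical Properties

The values in this section come from the formulas above. No simulation is involved.

**Example 1:** In the first design of [1], $(X,W)$ is standard bivariate normal with correlation $\eta$, trimmed to $[-2.5,2.5]^2$ and rescaled. We read trimming as discarding pairs outside the square. Then A1 holds with $c=25\eta/(1-\eta^2)$. The regression function is $g(x)=16x^2(1-x)^2$, and $g'''(0)=-192$, so A3 holds.

For both $\eta=0.7$ and $\eta=0.9$, the bias is therefore $\kappa^{q+o(q)}$, and no nonrandom truncation makes (3) consistent. With $\tau_0(X)$ in place of $X$, the bias is zero for $q\ge5$.

**Example 2:** Let $g(x)=1/(y_0-\cos\pi x)$ with $y_0>1$. This function is analytic, even and periodic, and its cosine series converges geometrically. Here $R=R(g)=e^{u(y_0)}$ solves
$$\operatorname{arccosh}R-\sqrt{1-R^{-2}}=\operatorname{arccosh}y_0 .$$
As **Table 1** shows, $g_q$ nevertheless diverges when $y_0$ is below a threshold of about $1.0246$.

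**Table 1.** The rate (4) in Example 2, under A1.

| $y_0$ | 1.0024 | 1.0246 | 1.1034 | 1.3554 |
|---|---|---|---|---|
| $R(g)$ | 1.2 | $\kappa$ | 2 | 3 |
| $\kappa/R(g)$ | 1.257 | 1 | 0.754 | 0.503 |

## 5. Discussion

Under A1, solving the truncated equation amounts nearly to matching weighted polynomial moments of $g$. Polynomials resolve the ends of the interval more finely than cosines do, and $\kappa$ measures the cost of that mismatch. Theorem 3 identifies the transformation that removes it.

These results do not contradict Theorem 1 of [1], which concerns the estimator constrained to a Sobolev ball. They show that the constraint cannot be dropped. They are asymptotic in $q$ and are compatible with good performance for small $q$.

We have not settled convergence when $R(g)=\kappa$, and for $K>q$ we prove only the lower bounds. Data-driven truncation and multivariate covariates are not treated.

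## Appendix

Condition A1 holds throughout. Constants $C$ may change from line to line and do not depend on $q$, $k$ or $N$. A sequence is *negligible* if it is $o(C^{-q})$ for every $C$. For $\mathbf x=(x_1,\dots,x_k)$ write
$$y_i=\cos\pi x_i,\qquad \omega(z)=\prod_i(z-y_i),\qquad \Delta(\mathbf x)=\prod_{i<j}(x_j-x_i).$$
Let $M_j(h)=\int_0^1x^j\alpha h\,dx$, and let $\mathcal P_k$ be the polynomials of degree less than $k$. We often use that the coefficients of $p\in\mathcal P_k$ are at most $C^k\|p\|$. The same holds for elements of $\mathcal H_k$ written as polynomials in $y$.

### Proof of Theorem 1

**Lemma 1.** *There are constants $\ell_1,\ell_2$ and a probability measure $\mu$ on $[0,1]$, with density at most $C\{x(1-x)\}^{-1/3}$, such that*
$$u(z)=\int\log|z-\cos\pi t|\,d\mu(t)-\ell_2,\qquad v(z):=\int\log|z-t|\,d\mu(t)-\ell_1$$
*are continuous on $\mathbb C$ and satisfy $v(x)=-u(\cos\pi x)$ on $[0,1]$. On $[-1,1]$, $u$ is even and strictly decreasing in $|y|$. Moreover $u>0$ on $\mathbb C\setminus\{\pm1\}$.*

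*Proof.* Use the variable $z=\pi(1/2-x)\in I=[-\pi/2,\pi/2]$, so that $y=\sin z$. Put $\zeta=Z^{-1}(z)$ and $F(z)=\log\zeta$. Then $F'=(\zeta^2-1)^{-1/2}$. The root $\sqrt{\zeta^2-1}$ lies in the same quadrant as $\zeta$, and $Z(-\bar\zeta)=-\overline{Z(\zeta)}$. Hence $\operatorname{Im}F'<0$, and $\operatorname{Re}F'$ has the sign of $\operatorname{Re}z$. This gives the symmetry and monotonicity of $u$.

Let $d\mu=-\pi^{-1}\operatorname{Im}F'\,dz$ on $I$. Its mass is $1$, because $\arg\zeta$ goes from $\pi$ to $0$. Near the endpoints $|z\mp\pi/2|\asymp|\zeta\mp1|^{3/2}$, which gives the density bound. Thus $\mu$ and its image under the sine have densities in $L_p$ for some $p>1$, and both potentials are continuous.

Extend $\operatorname{Re}F$ evenly from the closed upper half-plane. The extension is harmonic off $I$, since $\operatorname{Im}F$ is constant on each ray of $\mathbb R\setminus I$. It equals $\log|z|+O(1)$ at infinity. Its normal derivative on each side of $I$ is $-\operatorname{Im}F'$, the same as that of the potential of $\mu$. The difference of the two functions is therefore bounded and harmonic off the endpoints, and so it is constant.

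Apply the same argument to $-\operatorname{Re}F$ on the lower half-strip, carried to the lower half-plane by the sine. Here $\operatorname{Im}F$ is constant on the vertical sides, the downward normal derivative on $I$ is again $-\operatorname{Im}F'$, and $-\operatorname{Re}F=\log|\sin z|+O(1)$ at infinity. Normal derivatives and densities transform alike under the sine, so we obtain the formula for $u$. Positivity follows from the minimum principle. □

**Lemma 2.** *Let $\psi_1,\psi_2$ be continuous and strictly monotone on $[0,1]$, and put*
$$k_0(x,t)=-\log|\psi_1(x)-\psi_1(t)|-\log|\psi_2(x)-\psi_2(t)|.$$
*Let $\nu$ be a probability measure whose density $\rho$ satisfies $\int\rho\log\rho<\infty$, and suppose that $\int k_0(x,t)\,d\nu(t)$ is a finite constant on $[0,1]$. Let $\mathbf x\in[0,1]^k$ have density proportional to $\exp\{-\sum_{i<j}k_0(x_i,x_j)+h_k(\mathbf x)\}$, where $\sup|h_k|=o(k^2)$. Then, for each weakly open $B\ni\nu$, the empirical measure of $\mathbf x$ lies outside $B$ with probability at most $e^{-\eta k^2}$, for some $\eta>0$ and all large $k$.*

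*Proof.* Put $I(\nu')=\iint k_0\,d\nu'd\nu'$. The difference of two distinct compactly supported probability measures of finite energy has positive logarithmic energy [16, Lemma I.1.8]. Hence $I(\nu')-I(\nu)=I(\nu'-\nu)>0$ whenever $\nu'\ne\nu$ and $I(\nu')<\infty$.

The continuous functionals $I_M$ with kernel $\min(k_0,M)$ increase to $I$. By compactness, $I_M\ge I(\nu)+4\eta$ off $B$ for some $M$ and $\eta>0$. The unnormalized mass of the exceptional event is thus at most $\exp\{-k^2(I(\nu)+4\eta)/2+o(k^2)\}$. Jensen's inequality with respect to $\nu^{\otimes k}$ bounds the total mass below by $\exp\{-k^2I(\nu)/2-o(k^2)\}$. □

By Lemma 1, this applies with $\psi_1=x$, $\psi_2=\cos\pi x$ and $\nu=\mu$. For every compact $\mathcal C\subset\mathbb C$ and $\epsilon>0$, it gives
$$k^{-1}\log|\omega(z)|\le u(z)+\ell_2+\epsilon,\qquad k^{-1}\sum_i\log|z-x_i|\le v(z)+\ell_1+\epsilon\qquad(z\in\mathcal C)\tag{5}$$
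outside an event of probability at most $e^{-\eta k^2}$. To see this, truncate the logarithm from below. The truncated kernels are equicontinuous, and their potentials decrease uniformly on $\mathcal C$ to the true ones by Dini's theorem. If $\mathcal C$ is disjoint from $[-1,1]$, no truncation is needed and the first estimate is two-sided. For a variable bounded by $C^k$, the exceptional event contributes negligibly to the expectation.

**Lemma 3.** *Let $s_l=T^*(\phi_l\circ\tilde\tau)$ for $l\le q$. Then $\det[s_l(x_i)]$ is a nonzero constant times $\Delta(\mathbf x)\Theta(\mathbf x)$, where $\Theta=H(\mathbf x)\prod_i\alpha(x_i)$. The function $H$ is positive and symmetric, $H(0)=1$, and $|\partial_i\log H|\le|c|$.*

*Proof.* Andréief's identity states that
$$\det\Big[\int f_kh_l\Big]=\frac1{q!}\int\det[f_k(w_j)]\det[h_l(w_j)]\,d\mathbf w.$$
The Harish-Chandra–Itzykson–Zuber formula [17] states that
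$$\det[e^{cx_iw_j}]=\frac{c^{q(q-1)/2}}{\prod_{j<q}j!}\,\Delta(\mathbf x)\Delta(\mathbf w)\int\exp\Big\{c\sum_ix_i(U\operatorname{diag}(\mathbf w)U^*)_{ii}\Big\}dU,$$
where $dU$ is Haar probability on the unitary group. The diagonal entries in the exponent lie in $[0,1]$. Also, $\Delta(\mathbf w)\det[\phi_l(\tilde\tau(w_j))]$ has constant sign, because the second factor is a nonzero multiple of a Vandermonde determinant in a monotone function of $w$. Combining the two formulas gives the claim, with $H$ a probability mixture of functions $\exp(c\sum x_i\xi_i)$, $\xi\in[0,1]^q$. □

Suppose now that bounded functions $s_1,\dots,s_k$ have determinant proportional to $\Delta(\mathbf x)\Theta(\mathbf x)$ for some $\Theta>0$. Andréief's identity shows that $[\int s_l\phi_j]$ is invertible, and so is $[\int s_l\,\phi_j\circ\tau]$. In particular $A$ is invertible.

Apply the same identity to both determinants in Cramer's rule. The unique $\varphi\in\mathcal H_k$ with $h-\varphi\perp s_1,\dots,s_k$ is then
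$$\varphi=E\,L_{\mathbf x}h,\qquad\text{where $\mathbf x$ has density proportional to }|\Delta(\mathbf x)\Delta(\mathbf y)|\,\Theta(\mathbf x).\tag{6}$$
Here $L_{\mathbf x}h$ is the polynomial in $y$ of degree less than $k$ that equals $h(x_i)$ at each $y_i$.

We say that $\varphi_q\in\mathcal H_q$, given for infinitely many $q$, *fits* $g$ if
$$\|\Pi_qT(\varphi_q-g)\|\le q^{-q+o(q)}(1+\|\varphi_q\|).$$

**Lemma 4.** (i) *Let $\lambda$ be a weight with $C_0^{-k}\le\lambda\le C_0^k$. For $\varphi\in\mathcal H_k$ and $p\in\mathcal P_k$,*
$$\|\varphi\|\le C^k\max_{j<k}\Big|\int x^j\lambda\varphi\Big|,\qquad\|p\|\le C^k\|\Pi_k(\lambda p)\|.$$

(ii) *For any $K(q)\in[q,\infty]$, the sequence $g_{q,K}$ fits $g$.*

(iii) *If $\varphi_q$ fits $g$, there are integers $k_q=q-o(q)$, $k_q\le q$, such that $\max_{j<k_q}|M_j(\varphi_q-g)|/(1+\|\varphi_q\|)$ is negligible.*

*Proof.* (i) A nonzero element of either space has fewer than $k$ sign changes. Given one of $p$ and $\varphi$, we can therefore choose the other, nonzero, so that $p\varphi\ge0$. By the Remez inequality in $x$ and in $y$, each of $|p|/\|p\|$ and $|\varphi|/\|\varphi\|$ exceeds $C^{-k}$ off a set of measure $1/3$. So $\int\lambda p\varphi\ge C^{-k}\|p\|\|\varphi\|$, and both inequalities follow.

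(ii) Expanding the exponential gives
$$Th=\beta p_h+r_h,\qquad p_h(w)=\sum_{j<q}\frac{c^jM_j(h)}{j!}w^j,\qquad\|r_h\|\le\frac{C^q\|h\|}{q!}.\tag{7}$$
By (i), some $\varphi\in\mathcal H_q$ with $\|\varphi\|\le C^q\|g\|$ has $M_j(\varphi-g)=0$ for all $j<q$. Therefore
$$\|\Pi_qT(g_{q,K}-g)\|\le\|\Pi_KT(g_{q,K}-g)\|\le\|T(\varphi-g)\|\le C^q\|g\|/q!.$$

(iii) Apply (7) to $h=\varphi_q-g$, and apply (i) to $p_h$ with $\lambda=\beta$. For $j<q$ this gives $|M_j(h)|\le q^{j-q+\epsilon_qq}(1+\|\varphi_q\|)$ with $\epsilon_q\to0$. Enlarge $\epsilon_q$ so that also $\epsilon_q\log q\to\infty$, and take $k_q=\lfloor(1-2\epsilon_q)q\rfloor$. □

**Lemma 5.** *Let $(V,I)$ be $(u,[-1,1])$ or $(v,[0,1])$, and let $a<a'$. There is $C$ with the following property. For every $k$ and every $F$ holomorphic on $\{V<a'\}$ with $|F|\le1$ there, some $p\in\mathcal P_k$ satisfies*
$$|F1_{\{V<a\}}-p|\le Ce^{k(V-a)}\quad\text{on }I.$$

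*Proof.* Fix $a_1\in(a,a')$. If $\{V\le a_1\}$ is empty, take $p=0$. Otherwise cover it by finitely many small grid squares inside $\{V<a'\}$, so that the boundary $\Gamma$ of their union lies in $\{V>a_1\}$ and meets $I$ in finitely many points.

From the measure that generates $V$, remove small neighborhoods of these points and renormalize. Its density is in $L_p$, so this changes the potential arbitrarily little on compact sets. Choose monic polynomials $P$ of degree $k$ whose zeros lie in the support of the new measure and are asymptotically distributed according to it. The argument for (5) gives $\delta>0$ such that
$$|P(\xi)/P(z)|\le Ce^{k(V(x)-a)}\qquad(z\in\Gamma,\ x\in I,\ |\xi-x|\le2\delta).$$
Define $p\in\mathcal P_k$ by Hermite's formula,
$$p(x)=\frac1{2\pi i}\oint_\Gamma\frac{F(z)}{z-x}\Big(1-\frac{P(x)}{P(z)}\Big)dz .$$
If $V(x)<a$, then $x$ lies inside $\Gamma$ at a distance bounded below, and Cauchy's formula gives the claim. If $V(x)\ge a$, the claim follows from
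$$\frac{|1-P(x)/P(z)|}{|z-x|}\le\delta^{-1}\Big(1+\max_{|\xi-x|\le2\delta}|P(\xi)/P(z)|\Big).$$
This inequality is immediate when $|z-x|\ge\delta$. Otherwise it follows from the maximum principle on the disc $|\xi-z|\le\delta$. □

For the last lemma, take integers $k=q-o(q)$ with $k\le q$, and fix $\delta>0$. Put $\chi(y)=(y^2+\delta^2)^{q+1-k}$. Apply (6) to $h/\chi$ with $s_l=x^{l-1}\alpha\chi$, and write
$$\mathcal Lh=E\,L_{\mathbf x}(h/\chi),\qquad \Lambda h=\text{the coefficient of $y^{k-1}$ in }\mathcal Lh .$$
Here $\log\Theta=o(k^2)$, so (5) applies. We have $\int x^j\alpha\chi\,\mathcal Lh=M_j(h)$ for $j<k$. By Lemma 4(i),
$$\text{every coefficient of $\mathcal Lh$ has modulus at most }C^q\max_{j<k}|M_j(h)|.\tag{8}$$

**Lemma 6.** *Let $\mathcal C\subset\mathbb C$ be compact and let $\epsilon>0$. For small $\delta$ and large $q$, every $\varphi=\Phi(y)\in\mathcal H_{q+1}$ satisfies*
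$$|\Phi(z)|\le\kappa^{-q}e^{q(u(z)+\epsilon)}\|\varphi\|+C^q\max_{j<k}|M_j(\varphi)|\quad(z\in\mathcal C),\qquad|\Lambda\varphi|\le\kappa^{-q}e^{-k\ell_2+\epsilon q}\|\varphi\| .$$

*Proof.* Let $F=\Phi/\chi$, and let $\gamma$ consist of the circles $|\xi\mp i\delta|=\delta/2$. Since $F(\xi)/\omega(\xi)=O(\xi^{-2})$ at infinity, the residue theorem gives, for $|z|\ge2\delta$,
$$F(z)-L_{\mathbf x}F(z)=\frac{\omega(z)}{2\pi i}\oint_\gamma\frac{F(\xi)\,d\xi}{\omega(\xi)(z-\xi)},\qquad\sum_i\frac{F(y_i)}{\omega'(y_i)}=-\frac1{2\pi i}\oint_\gamma\frac{F(\xi)}{\omega(\xi)}d\xi .$$
The sum is the coefficient of $y^{k-1}$ in $L_{\mathbf x}F$.

For $|\xi|\le2\delta$, Bernstein's growth inequality gives $|\Phi(\xi)|\le e^{2\delta q+o(q)}\|\varphi\|$. On the same disc, $u\ge\log\kappa-\epsilon/4$ if $\delta$ is small. These two facts prove the first bound for $|z|\le2\delta$.

For the remaining claims, take expectations in the two identities. We have $|\chi|^{-1}\le e^{o(q)}$ on $\gamma$ and $|\chi|\le e^{o(q)}$ on $\mathcal C$. Use (5) for $\omega(z)$, its two-sided form on $\gamma$, and (8). □

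*Upper bound in Theorem* 1. Use (6) with the functions of Lemma 3. Write the interpolant in Lagrange form and single out one node $t$. This gives
$$Q_qh(x)=q\,\frac{E'\int h(t)\,\omega(\cos\pi x)\prod_j(t-x_j)\,\lambda(t)\,dt}{E'\int\omega(\cos\pi t)\prod_j(t-x_j)\,\lambda(t)\,dt}.$$
Under $E'$, the other $q-1$ nodes have density proportional to $|\Delta(\mathbf x)\Delta(\mathbf y)|H(0,\mathbf x)\prod_j\alpha(x_j)$. The weight $\lambda(t)=\alpha(t)H(t,\mathbf x)/H(0,\mathbf x)$ lies in $[C^{-1},C]$.

The integrand in the denominator has constant sign. By Lemma 1, for every position of the nodes,
$$\int\log\Big|\omega(\cos\pi t)\prod_j(t-x_j)\Big|\,d\mu(t)=(q-1)(\ell_1+\ell_2).$$
Jensen's inequality therefore bounds the modulus of the denominator below by $C^{-1}e^{q(\ell_1+\ell_2)}$. Applying (5) to the numerator, we obtain
$$\sup_x|Q_qh(x)|\le\kappa^qe^{o(q)}\int_0^1|h(t)|\,e^{-qu(\cos\pi t)}dt .\tag{9}$$
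In particular $\|Q_q\|\le\kappa^{q+o(q)}$, which settles the case $R(g)=1$.

For $1<R<R(g)$, Lemma 5 supplies $\varphi\in\mathcal H_q$ with $|g-\varphi|\le C(1+|g|)R^{-q}e^{qu(\cos\pi x)}$. Since $g-g_q=(I-Q_q)(g-\varphi)$, (9) gives $\|g-g_q\|\le(\kappa/R)^qe^{o(q)}$.

*Lower bound in Theorem* 1. Let $\varphi_q=\Phi_q(y)=g_{q,K}$, and suppose that $\limsup\|\varphi_q-g\|^{1/q}<\kappa/R$ for some $R>1$. We must show that $R(g)\ge R$.

Put $d_q=\varphi_{q+1}-\varphi_q$ and $k=\min(k_q,k_{q+1})$. By Lemma 4, $M_j(\varphi_q-g)$ and $M_j(d_q)$ are negligible, uniformly in $j<k$. Lemma 6 then gives $\epsilon>0$ such that, on any compact set and for large $q$,
$$|\Phi_{q+1}-\Phi_q|\le e^{-\epsilon q}R^{-q}e^{qu}.\tag{10}$$
Thus $\Phi_q$ converges uniformly on $D_R$ to a holomorphic function $G$.

It remains to identify $G$ with $g$. If $R\ge\kappa$, then $\varphi_q\to g$ in $L_2$ and we are done. Suppose $R<\kappa$. Fix $-\log R<a<a'$ and put $S=\{x\in[0,1]:v(x)<a\}$. Off $S$ we have $\varphi_q\to G(\cos\pi x)$ uniformly.

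Let $F$ be a polynomial with $|F|\le1$ on $\{v<a'\}$, and take $p\in\mathcal P_k$ from Lemma 5. Since $\|p\|\le C^q$, the integral $\int\alpha pd_q$ is negligible. By (10) and the relation $v(x)=-u(\cos\pi x)$,
$$\Big|\int\alpha(F1_S-p)d_q\Big|\le e^{-\epsilon q+o(q)}(e^{-a}/R)^q .$$
Both bounds are summable in $q$, uniformly in $F$. Hence $|\int_S\alpha F\varphi_q|\le C$. We also have $\int\alpha F\varphi_q\to\int\alpha Fg$. By homogeneity, every polynomial $F$ satisfies
$$\Big|\int_0^1\alpha Fg-\int_{[0,1]\setminus S}\alpha F\,G(\cos\pi x)\Big|\le C\sup_{\{v<a'\}}|F|.\tag{11}$$

The compact set $\{v\le a'\}\cup[0,1]$ has connected complement, because $v$ increases with $|\operatorname{Im}z|$. Take any continuous function on this set that vanishes on $\{v\le a'\}$. By Mergelyan's theorem it is a uniform limit of polynomials, so the left side of (11) vanishes for it. Hence $g=G(\cos\pi x)$ almost everywhere on $\{x:v(x)>a'\}$. Letting $a'\downarrow-\log R$ gives $R(g)\ge R$. □

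Corollary 1 follows because $u<\log\kappa$ on $[-1,1]\setminus\{0\}$.

### Proof of Theorem 2

We prove that, under A3,
$$\text{every sequence $\varphi_q$ that fits $g$ has }\liminf\|\varphi_q\|^{1/q}\ge\kappa .\tag{12}$$
Together with Lemma 4(ii) and (9), this implies all the assertions.

Fix $\epsilon>0$, and take $\delta$ as in Lemma 6. Let $\mathcal E$ be a thin ellipse with foci $\pm1$ and vertices $\pm(1+\eta)$ that leaves $\pm i\delta$ outside. The function $G(y)=g(\pi^{-1}\arccos y)$ is bounded and holomorphic inside $\mathcal E$, except on the real cuts $1\le|y|\le1+\eta$.

On each cut, $J(t)=\operatorname{Im}G(t+i0)$ comes from the odd part of the Taylor series of $g$ at the corresponding endpoint. For small $\eta$, it therefore either vanishes identically on that cut or has one strict sign in its interior. By A3 it does not vanish on both cuts. Cauchy's formula gives
$$\Lambda g=E\left\{\frac1{2\pi i}\oint_{\mathcal E}\frac{G}{\chi\omega}+\frac1\pi\int_1^{1+\eta}\frac{J}{\chi\omega}+\frac1\pi\int_{-1-\eta}^{-1}\frac{J}{\chi\omega}\right\}.$$

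The polynomial $\omega$ is positive on the right cut and has sign $(-1)^k$ on the left cut. Choose $k\in\{k_q-1,k_q\}$ so that the two real integrands do not have opposite signs. They then cannot cancel, either with each other or within the expectation.

Restrict a nonzero one of these integrals to a fixed subinterval of its cut, arbitrarily close to $\pm1$. Since $u(\pm1)=0$, (5) shows that the two cuts together contribute at least $e^{-k\ell_2-o(q)}$ in modulus. Since $\min_{\mathcal E}u>0$, the two-sided form of (5) shows that the ellipse contributes exponentially less. Thus $|\Lambda g|\ge e^{-k\ell_2-o(q)}$.

On the other hand, Lemma 6, (8) and Lemma 4(iii) give
$$|\Lambda g|\le|\Lambda\varphi_q|+|\Lambda(g-\varphi_q)|\le\kappa^{-q}e^{-k\ell_2+\epsilon q}\|\varphi_q\|+\eta_q(1+\|\varphi_q\|),$$
with $\eta_q$ negligible. As $\epsilon$ is arbitrary, (12) follows. □

### Proof of Theorem 3

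Let $\theta_1\le\dots\le\theta_q$ be the principal angles between $\operatorname{span}\{\phi_k\circ\tau\}$ and $\operatorname{span}\{s_l\}$. Then $\|Q_q^\tau\|=1/\cos\theta_q$. The product of the cosines is the modulus of the cross-Gram determinant, divided by the square roots of the two Gram determinants. By Andréief's identity and Lemma 3,
$$\prod_i\cos\theta_i=\int\sqrt{p_1p_2}\,d\mathbf x,\tag{13}$$
where $p_1\propto\Delta(\cos\pi\tau(\mathbf x))^2$ and $p_2\propto\Delta(\mathbf x)^2\Theta(\mathbf x)^2$ are probability densities on $[0,1]^q$.

(i) For $\tau=\tau_0$ we have $p_1\propto\Delta(\mathbf x)^2$. So (13) gives $\|Q_q^{\tau_0}\|\le(E\Theta^2)^{1/2}/E\Theta$, with expectations under $p_1$.

Substitute $x_i=(1-\cos t_i)/2$ and order the points. On the convex set $0<t_1<\dots<t_q<\pi$, the density is proportional to $e^{-V}$, where
$$V=-2\sum_{i<j}\Big(\log\sin\frac{t_j-t_i}2+\log\sin\frac{t_i+t_j}2\Big)-\sum_i\log\sin t_i .$$
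Its Hessian satisfies
$$\xi^{\mathrm T}\nabla^2V\,\xi\ge\tfrac12\sum_{i<j}\{(\xi_i-\xi_j)^2+(\xi_i+\xi_j)^2\}+|\xi|^2=q|\xi|^2 .$$

For a density $e^{-V}$ on an open convex set with $\nabla^2V\ge qI$, every $\ell$-Lipschitz $F$ satisfies $Ee^{F-EF}\le e^{\ell^2/(2q)}$. This is the logarithmic Sobolev inequality [18] combined with Herbst's argument. Here $F=2\log\Theta$ has $\ell=\sqrt q\,(L+|c|)$. Since $E\Theta\ge e^{E\log\Theta}$, the claim follows.

(ii) Put $\psi=\cos\pi\tau$, and let $\nu$ have distribution function $\tau$. Its image under $\psi$ is the arcsine law, whose logarithmic potential is constant on $[-1,1]$. Its density $|\psi'|/(\pi\sqrt{1-\psi^2})$ has finite entropy because $\psi$ is Lipschitz.

By Lemma 2, the empirical measure concentrates at $\nu$ under $p_1$. Under $p_2$ it likewise concentrates at the measure with distribution function $\tau_0$. These two measures differ. Take disjoint neighborhoods of them and apply the Cauchy–Schwarz inequality on the two exceptional events, which cover $[0,1]^q$. The right side of (13) is then at most $2e^{-\eta q^2/2}$. Hence $\cos\theta_q\le2^{1/q}e^{-\eta q/2}$. □

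### Proof of Theorem 4

The determinant of $A_n$ is an analytic function of the validation sample. For $q\le n$ it is nonzero when the $X_j=W_j$ are distinct, so $A_n$ is almost surely invertible. The estimator does not depend on the basis chosen for the space of fitted functions, and we use an orthonormal one. Taking second moments gives
$$\|A_n-A\|+|b_N-b|=O_P(qN^{-1/2}).\tag{14}$$

(i) and (iii). For $h\in\mathcal H_q$,
$$T^*h(x)=\alpha(x)\sum_{j\ge0}\frac{(cx)^j}{j!}\int w^j\beta h .\tag{15}$$
By Lemma 4(i), one of the first $q$ coefficients has modulus at least $C^{-q}\|h\|/q!$. The partial sum of degree less than $2q$ therefore has norm at least $C^{-q}\|h\|/q!$, while the remainder is at most $C^q\|h\|/(2q)!$.

Orthogonal projection of $T^*h$ onto the fitted space retains at least a fraction $\cos\theta_q$ of its norm. We have $\cos\theta_q\ge C^{-q}$, by (9) in case (i) and by Theorem 3(i) in case (iii). Hence $\|A^{-1}\|\le C^qq!$.

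If $q\le(1-4\delta)q_N$, this bound is at most $N^{1/2-2\delta+o(1)}$, and the large-sample solution has norm at most $C^q=N^{o(1)}$. By (14), the estimator is within $O_P(N^{-\delta})$ of that solution. Part (i) now follows from Theorem 2. Part (iii) follows from Theorem 3(i) and Jackson's bound $\operatorname{dist}(g,\mathcal P_q)\le Cq^{-s}$.

(ii) Pass to a subsequence along which either $q$ is constant, or $q$ increases strictly and $q/q_N$ converges in $[0,\infty]$. If $q$ is constant, consistency fails because $g\notin\mathcal H_q$.

Suppose that $q\to\infty$ and $\lim q/q_N\le1$. Then $N^{-1/2}\le q^{-q+o(q)}$. By (14), with probability tending to one,
$$\|\Pi_qT(\hat g-g)\|\le q^2N^{-1/2}(1+\|\hat g\|).$$
If $\hat g$ were consistent, we could select realizations that form a bounded sequence fitting $g$. This contradicts (12).

Suppose finally that $\lim q/q_N>1$. Choose $\epsilon>0$ with $k=\lfloor(1-\epsilon)q\rfloor\ge(1+\epsilon)q_N$ for large $N$. Let $P$ be the matrix of the orthogonal projection onto
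$$\Big\{h\in\mathcal H_q:\int w^j\beta h=0\text{ for }j<k\Big\}.$$
Its rank is $r\ge\epsilon q$. By (15), $\|PA\|\le C^k/k!\le N^{-1/2}$. Thus $E\|PA_n\|_F^2\le Crq/N$, where $\|\cdot\|_F$ is the Frobenius norm.

Put $B_N=N^{-1}\sum_i\phi(W_i)\phi(W_i)^{\mathrm T}$. This matrix is independent of $A_n$, and $C^{-1}I\le EB_N\le CI$. Hence $E\|B_N^{1/2}PA_n\|_F^2\le Crq/N$. Also, $\operatorname{tr}(PB_N)$ is an average of i.i.d. terms in $[0,2q]$ with mean at least $r/C$, so it exceeds $r/(2C)$ with probability tending to one. By the Cauchy–Schwarz inequality,
$$\operatorname{tr}(PB_N)\le\|B_N^{1/2}PA_n\|_F\,\|A_n^{-1}B_N^{1/2}\|_F .$$
Markov's inequality now gives $c_1>0$ such that $\sigma^2N^{-1}\|A_n^{-1}B_N^{1/2}\|_F^2\ge c_1$ with probability at least $1/2$.

Given all values of $X$ and $W$ in both samples, the coefficient vector $\xi$ of $\hat g-\Pi_qg$ is Gaussian. The quantity just bounded is the trace of its covariance. Every Gaussian vector satisfies $E|\xi|^4\le3(E|\xi|^2)^2$. The Paley–Zygmund inequality therefore shows that $\|\hat g-g\|^2\ge c_1/2$ with probability at least $1/24$ for large $N$. □
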